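# Stochastic capacity expansion with forward contracts: nearly tight limits of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single resource stochastic capacity expansion on a scenario tree with $N$ nodes, when contracts can be signed ahead of their delivery windows. For every fixed $\varepsilon>0$, the problem is NP-hard to approximate within $(\log N)^{1-\varepsilon}$. The same hardness follows for covering points by axis-parallel rectangles. If lead times are at most $L$, the worst-case integrality gap is $\Theta(\log(L+2))$, and a randomized algorithm attains this ratio in expectation. With $K\ge 2$ calendar products we give a $K/2$-approximation. It is optimal under the Unique Games Conjecture, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Keywords:* Capacity expansion; Multi-stage stochastic integer programming; Forward contract; Approximation; Geometric set cover

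## 1. Introduction

Capacity is often bought well before it is used. A buyer of electricity or freight space can sign today for next week, next quarter or next year, and can add to these positions as forecasts change. Each such *forward contract* delivers during an interval of periods. With deterministic data, the planning problem therefore has an interval matrix and is solved by linear programming. In this paper, we ask how much of this tractability survives uncertainty. We show that a single resource is already almost as hard to approximate as general set cover. We also identify two features of the market that limit the loss: the longest lead time, and the number of calendar products.

Scenario tree models of capacity expansion were developed by Ahmed et al. [2] and Huang and Ahmed [11] for permanent capacity. Taghavi and Huang [18] added a spot market and one-period contracts. They proved that the resulting model is totally unimodular, gave polynomial-time algorithms, and noted that the model can also express longer contracts. Their network extension [19] is NP-hard, and is solved approximately using tractable single resource subproblems. Sun et al. [17] gave general sufficient conditions for a multi-stage program to be totally unimodular. Byrka and Srinivasan [5] obtained logarithmic approximation ratios for general multi-stage covering programs. These works do not determine whether delivery in intervals allows a better ratio.

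Our problem is also related to geometric covering. Covering points by given axis-parallel rectangles admits a logarithmic approximation, even with demands [8], and Pach and Tardos [15] constructed instances with a logarithmic integrality gap. Such a gap limits only methods based on the LP relaxation. The strongest hardness result known to us for this problem is APX-hardness (see Chan and Grant [6]), which leaves room for a constant ratio. Our reduction excludes that possibility unless $\mathrm P=\mathrm{NP}$.

Let $\mathcal T$ be an explicitly given scenario tree with $N$ nodes, whose leaves all lie in period $T$. Node $n$ lies in period $t_n$, its subtree is $\mathcal T(n)$, and its path to the root is $\mathcal P(n)$. Both sets include $n$. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2. The market consists of $J$ *offers*, described as follows.

*Parameters:*

- $p_n$: probability of node $n$;
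- $d_n$: nonnegative integer demand at node $n$;
- $n_j$: node at which offer $j$ can be signed;
- $W_j$: delivery window of offer $j$, a nonempty interval in $\{t_{n_j},\dots,T\}$;
- $c_j$: nonnegative unit price of offer $j$.

*Decision variables:*

- $x_j$: number of units of offer $j$ that are bought.

Offer $j$ *serves* the nodes in $S_j=\{n\in\mathcal T(n_j):t_n\in W_j\}$. We assume that every node with positive demand is served by some offer. The problem is

$$
\begin{aligned}
\text{Min}\quad&\sum_{j\in[J]}p_{n_j}c_jx_j\\
\text{s.t.}\quad&\sum_{j:\,n\in S_j}x_j\ge d_n&&\forall\,n\in\mathcal T,\\
&x_j\in\mathbb Z^+&&\forall\,j\in[J].
\end{aligned}\tag{1}
$$

The *integrality gap* is the ratio of its optimal value to that of its LP relaxation.

The *lead time* of offer $j$ is $\min W_j-t_{n_j}$, and $L$ denotes the largest lead time. A *calendar product* is a partition of $[T]$ into blocks of consecutive periods, such as days or months. Offer $j$ belongs to the product if $W_j$ is a block, or is the part of a block after period $t_{n_j}$. An instance *has $K$ products* if each offer belongs to one of $K$ given products.

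The model of [18] has $L=1$ and $K=2$. Spot purchases and one-period contracts use the partition into single periods, and permanent capacity uses the partition with one block. Allowing contracts of arbitrary lengths in that model keeps $L=1$.

Our main result concerns unrestricted lead times.

**Theorem 1.** *Consider model (1) with demands in $\{0,1\}$, equally likely scenarios, and $c_j=|W_j|$ for every offer.*

*(a) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate the optimal value within $(\log N)^{1-\varepsilon}$.*

*(b) There is a constant $c>0$ such that no polynomial-time algorithm has ratio $c\log N/\log\log N$ for all large $N$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(\nu^{O(\log\log\nu)})$, where $\nu$ is the input length.*

In these instances every offer costs exactly one per unit and period. Only demand and the availability of offers are uncertain. Spot and permanent capacity can be added at sufficiently high prices without affecting the hardness. Since $L<T\le N$, part (a) also holds with $T$ or $L$ in place of $N$.

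Section 2 gives algorithms with ratios $O(\log(L+2))$ and $K/2$. The first shows that Theorem 1(b) is tight up to a factor $O(\log\log N)$. Section 3 proves Theorem 1 and the remaining lower bounds.

## 2. Algorithms

Both algorithms start from an optimal solution $x^*$ of the LP relaxation of (1).

### 2.1. Sampling algorithm

The first algorithm uses the quasi-uniform sampling method of Varadarajan [20], developed further by Chan et al. [7] and extended to multiple demands by Bansal and Pruhs [4]. The ingredient specific to our model is the count in Lemma 1. We include the rest of the analysis for completeness.

Define

$$
f_j=x_j^*-\lfloor x_j^*\rfloor,\qquad d'_n=d_n-\sum_{j:\,n\in S_j}\lfloor x_j^*\rfloor,\qquad M_i=2^i\bigl(256+\lceil4\ln(L+1)\rceil\bigr),
$$

and let $h\ge0$ be the least integer with $M_h\ge J$. The algorithm works with *tokens*, which are copies of offers. The *support* of a node is the set of current tokens that serve it. The *owner* of a nonempty support is its token with the latest signing period, with ties broken by a fixed order.

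**Algorithm 1.**

1. Buy $\lfloor x_j^*\rfloor$ units of each offer $j$, and create $\lfloor2M_hf_j\rfloor$ tokens of it. Call the nodes with $d'_n>0$ *open*.
2. For $i=h,h-1,\dots,1$:
   - Record the distinct supports of the open nodes, together with their owners.
   - Keep each token independently with probability $(1+2^{-i/4})/2$.
   - For each recorded support $Z$ with fewer than $|Z|/2$ surviving tokens, buy $|Z|$ units of its owner's offer, and close the nodes that had support $Z$.
3. Buy one unit for each remaining token.

**Lemma 1.** *In each round, a token owns at most $L+1$ distinct supports of any given size.*

**Proof.** Suppose that a token signed at $n$ owns the support of node $m$. Then $m\in\mathcal T(n)$. The support consists exactly of the tokens signed on $\mathcal P(n)$ whose windows contain $t_m$. Given the owner, it is therefore determined by $t_m$.

There are at most $L$ values of $t_m$ with $t_n\le t_m<t_n+L$. By period $t_n+L$, every window signed on $\mathcal P(n)$ has started. The supports for $t_m\ge t_n+L$ are thus nested, and at most one of them has the given size. □

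**Theorem 2.** *Algorithm 1 runs in polynomial time and always returns a feasible solution of (1). Its expected cost is $O(\log(L+2))$ times the LP value.*

**Proof.** The numbers of tokens and rounds are polynomial. Initially, an open node $n$ is served by at least $2M_hd'_n-J\ge M_hd'_n$ tokens. By induction, it has at least $M_id'_n$ tokens if it is open at the start of round $i$. It therefore receives at least $d'_n$ additional units, either when it is closed or in Step 3.

Consider a support of size $z\ge M_i$ in round $i$. By Hoeffding's inequality, fewer than half of its tokens survive with probability at most $\exp(-2^{-i/2}z/2)$. Since $2^{-i/2}\ge\sqrt{M_0/z}$ and $z\ge M_0\ge256$,

$$
\tfrac12\,2^{-i/2}z\ \ge\ \tfrac12\sqrt{M_0z}\ \ge\ \tfrac14M_0+4\sqrt z\ \ge\ \ln(L+1)+4\ln z .
$$

The probability is thus at most $z^{-4}/(L+1)$. By Lemma 1, the expected number of units bought in this round on account of a given token is at most $\sum_{z\ge M_i}z^{-3}\le M_i^{-2}$.

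Let $\Gamma=\prod_{i\ge1}(1+2^{-i/4})$, which is a finite absolute constant. The expected number of tokens of offer $j$ is at most $2\Gamma M_if_j$ at the start of round $i$, and at most $2\Gamma M_0f_j$ in Step 3. Hence the expected purchase of offer $j$ is at most

$$
\lfloor x_j^*\rfloor+2\Gamma f_j\Bigl(M_0+\sum_{i\ge1}M_i^{-1}\Bigr)=O(\log(L+2))\,x_j^*.\qquad\square
$$

In particular, the model of [18] with contracts of arbitrary lengths has a constant-factor approximation. The constant does not depend on the lengths, the tree or the demands.

### 2.2. Threshold algorithm

Suppose that the instance has $K\ge2$ products, and put $\alpha=K/2$. We use correlated thresholds, as in Lovász's rounding for vertex covers of $K$-partite hypergraphs [12].

Within one product, any two sets $S_j$ are nested or disjoint. Indeed, two offers for different blocks, or signed at incomparable nodes, serve disjoint sets. Two offers for the same block that are signed at comparable nodes serve nested sets.

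Assign each offer to one product to which it belongs. Say that $j'$ *precedes* $j$ if they are assigned to the same product and either $S_{j'}\supsetneq S_j$, or $S_{j'}=S_j$ and $j'<j$. Let $y_j$ be the sum of $x^*_{j'}$ over the offers preceding $j$.

**Algorithm 2.**

1. Draw $\xi$ uniformly from $(0,1)$. Form $\theta_1,\dots,\theta_K$ from copies of the pair $(\xi,1-\xi)$ and, if $K$ is odd, one triple $(\xi,\xi',\tfrac32-\xi-\xi')$, where $\xi'=(\xi+\tfrac12)\bmod1$.
2. For each offer $j$ assigned to product $i$, set
$$
x_j=\lfloor\alpha(y_j+x_j^*)+\theta_i\rfloor-\lfloor\alpha y_j+\theta_i\rfloor .
$$

**Theorem 3.** *For instances with $K\ge2$ products, a feasible solution of (1) costing at most $K/2$ times the LP value can be found in deterministic polynomial time.*

**Proof.** Each $\theta_i$ is uniform on $(0,1)$, and $\sum_i\theta_i=K/2$. Uniformity gives $\mathbb E[x_j]=\alpha x_j^*$. We discard the finitely many $\xi$ for which some $\theta_i$ is an integer.

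Fix a node $n$ with $d_n\ge1$, and let $X_i$ be the capacity that $x^*$ supplies to it from product $i$. The offers of that product serving $n$ form a chain that contains all predecessors of its members. Their purchases telescope, so the total capacity at $n$ is

$$
\sum_{i=1}^K\lfloor\alpha X_i+\theta_i\rfloor>\alpha d_n+\frac K2-K=\alpha(d_n-1)\ge d_n-1 .
$$

This capacity is an integer, and hence at least $d_n$.

As $\xi$ varies, the solution changes at only $O(J)$ computable points. Trying one value in each open interval between them finds a solution whose cost is at most the expectation. □

For $K=2$ the relaxation is exact. This recovers the integrality result of [18].

## 3. Complexity

### 3.1. Grid instances

All our lower bounds use one form of scenario tree. Given positive integers $\rho_1,\dots,\rho_H$, let $\mathcal D$ be the set of strings of length $H$ whose $i$th digit takes $\rho_i$ values.

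A scenario is a uniformly random string $\sigma\in\mathcal D$. Digit $\sigma_i$ is revealed in period $i+1$, so the nodes of that period are the prefixes $\sigma_{\le i}$. After period $H+1$ there is no further branching, and there are $|\mathcal D|$ *delivery periods*. We index them by the strings $\tau\in\mathcal D$ in lexicographic order, with $\tau_H$ as the most significant digit. Demand occurs only at the delivery nodes $(\sigma,\tau)$. Thus

$$
T=|\mathcal D|+H+1,\qquad N\le|\mathcal D|\,T.\tag{2}
$$

A *cell* of level $i$ is a triple $(i,\sigma_{\le i},\tau_{\ge i})$. It describes a possible offer, signed at node $\sigma_{\le i}$, whose window consists of the delivery periods with the given digits $\tau_i,\dots,\tau_H$. These periods are consecutive. Node $(\sigma,\tau)$ is served by exactly one cell of each level.

The window of a level $i$ cell has length $\rho_1\cdots\rho_{i-1}$, and its signing node has probability $1/(\rho_1\cdots\rho_i)$. If its price equals its length, its expected unit cost is $1/\rho_i$.

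### 3.2. Routing and selection

In this subsection, cells are offered only when $\sigma_i=\tau_i$. Rectangles defined by such a matching digit come from the construction of Pach and Tardos [15]. The following lemma allows us to decode an arbitrary set of purchases.

For $\sigma,\tau\in\{0,1\}^k$, let $\Delta(\sigma,\tau)=\{i:\sigma_i\ne\tau_i\}$.

**Lemma 2.** *For every $B\subseteq[k]\times\{0,1\}^k$, there is a permutation $\phi$ of $\{0,1\}^k$ such that:*

*(i) if $\sigma=\phi(\tau)$ and $\sigma_i=\tau_i$, then $(i,(\sigma_{\le i},\tau_{>i}))\notin B$;*

*(ii) $\sum_\tau|\Delta(\phi(\tau),\tau)|\le2|B|$.*

**Proof.** For each $i$, pair the strings that differ only in bit $i$. Let $\phi_i$ exchange the two strings $s,s'$ of a pair if $(i,s)\in B$ or $(i,s')\in B$, and fix both otherwise. Put $\phi=\phi_k\circ\dots\circ\phi_1$.

If $\sigma=\phi(\tau)$, the string obtained from $\tau$ after $i$ steps is $(\sigma_{\le i},\tau_{>i})$. When $\sigma_i=\tau_i$, this string was fixed by $\phi_i$, which gives (i).

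Since $\phi_{i-1}\circ\dots\circ\phi_1$ is a permutation, the number of $\tau$ whose $i$th bit changes equals the number of strings moved by $\phi_i$. This is at most twice the number of elements of $B$ with first entry $i$. Summing over $i$ gives (ii). □

We now define an auxiliary *selection problem*. Its input consists of integers $g,k\ge1$ and, for each $(u,w)\in[g]^2$, a nonempty family $\mathcal F_{uw}$ of pairs of subsets of $[k]$. Each family is closed under enlarging either set of a pair. The task is to choose sets $X_u,Y_w\subseteq[k]$ attaining

$$
\mathrm{SEL}=\min\Bigl\{\sum_u|X_u|+\sum_w|Y_w|\ :\ (X_u,Y_w)\in\mathcal F_{uw}\ \ \forall\,u,w\Bigr\}.
$$

**Lemma 3.** *From a selection problem one can construct, in time polynomial in $g2^k$, an instance of (1) that satisfies the restrictions of Theorem 1. It has $T=g4^k+2k+2$ and $N\le T^2$, and its optimal value satisfies*

$$
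\tfrac14\,4^k\,\mathrm{SEL}\ \le\ \mathrm{OPT}\ \le\ \tfrac12\,4^k\,\mathrm{SEL}.
$$

**Proof.** Take the grid with $H=2k+1$ in which the middle digit has $g$ values and all other digits are bits. The size bounds follow from (2). Write a scenario as $(\sigma,w,\sigma')$ and a delivery period as $(\tau,u,\tau')$, where $u,w\in[g]$ and the other four entries lie in $\{0,1\}^k$. Give the corresponding node demand 1 if

$$
\bigl(\Delta(\sigma,\tau),\Delta(\sigma',\tau')\bigr)\notin\mathcal F_{uw},
$$

and demand 0 otherwise.

No cell of the middle level is offered. A cell of any other level is offered if its scenario digit and period digit at that level agree. Its price is its length, so its expected unit cost is $1/2$. The offers fall into two classes, each indexed using $i\in[k]$ and $s\in\{0,1\}^k$:

- The *early* offer $(i,s,u,\tau')$ serves the nodes with these values of $u,\tau'$ for which $\sigma_i=\tau_i$ and $(\sigma_{\le i},\tau_{>i})=s$.
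- The *late* offer $(i,s,w,\sigma)$ serves the nodes with these values of $w,\sigma$ for which $\sigma'_i=\tau'_i$ and $(\sigma'_{\le i},\tau'_{>i})=s$.

Given a feasible selection, buy one unit of every early offer with $i\in X_u$ and of every late offer with $i\in Y_w$. This buys $4^k$ offers per selected element. If a delivery node receives no capacity, then $X_u\subseteq\Delta(\sigma,\tau)$ and $Y_w\subseteq\Delta(\sigma',\tau')$. Its demand is then 0, because $\mathcal F_{uw}$ is closed under enlargement. This proves the upper bound.

Conversely, let $B$ be the set of offers bought in a feasible solution. For each $(u,\tau')$, apply Lemma 2 to the pairs $(i,s)$ whose early offer $(i,s,u,\tau')$ is in $B$. Call the resulting permutation $\phi_{u,\tau'}$. Define $\psi_{w,\sigma}$ in the same way from the late offers.

Fix a pair $(\sigma,\tau')$. For all $u,w\in[g]$, put

$$
\tau^u=\phi_{u,\tau'}^{-1}(\sigma),\qquad\sigma^w=\psi_{w,\sigma}(\tau'),\qquad X_u=\Delta(\sigma,\tau^u),\qquad Y_w=\Delta(\sigma^w,\tau').
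$$

The set $X_u$ does not depend on $w$, and $Y_w$ does not depend on $u$.

Consider the node with scenario $(\sigma,w,\sigma^w)$ and period $(\tau^u,u,\tau')$. By Lemma 2(i), no early or late offer in $B$ serves it. Its demand must be 0, which means that $(X_u,Y_w)\in\mathcal F_{uw}$. Thus each of the $4^k$ pairs $(\sigma,\tau')$ yields a feasible selection.

By Lemma 2(ii), the sizes of these $4^k$ selections add up to at most $2|B|$. Hence $4^k\,\mathrm{SEL}\le2|B|$. The solution costs at least $|B|/2$, which proves the lower bound. □

A first consequence is that the analysis of Algorithm 1 is tight. The lower bound here is essentially that of [15], transferred to scenario trees.

**Theorem 4.** *The worst-case integrality gap of (1) over instances with lead times at most $L$ is $\Theta(\log(L+2))$.*

**Proof.** Theorem 2 gives the upper bound. For the lower bound we may assume $L\ge8$. Apply Lemma 3 with $g=1$, $k=\lfloor\log_4(L/2)\rfloor$ and $\mathcal F_{11}=\{(X,Y):|X|\ge k/2\}$. Then $T\le2\cdot4^k\le L$ and $\mathrm{OPT}\ge k4^k/8$.

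Every node with demand 1 is served by more than $k/2$ early offers. Buying $2/k$ units of each of the $k4^k$ early offers is therefore feasible for the relaxation, at cost $4^k$. The gap is at least $k/8$. □

### 3.3. Arbitrary lead times

Following the approach of Lund and Yannakakis [13] to set cover, we reduce from *label cover*. An instance consists of a bipartite multigraph with edge set $E$ and no isolated vertices, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that one labeling satisfies.

A reduction from 3SAT has *soundness* $\delta$ if it maps satisfiable formulas to instances of value 1, and all other formulas to instances of value at most $\delta$. We use three known results, in which $\nu$ is the length of the formula.

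- **(F1)** For $0<\delta\le1/2$, there is a reduction with soundness $\delta$, running time $\nu^{O(\log(1/\delta))}$ and $R=\delta^{-O(1)}$ [3,16].
- **(F2)** There is a constant $\gamma\ge1$ such that, for $1/\log\nu\le\delta\le1/2$, there is a reduction with soundness $\delta$ and $\log R\le\delta^{-\gamma}$. Its running time is polynomial in $\nu$ and $R$ [14].
- **(F3)** The $\ell$-fold parallel repetition of an instance has $|E|^\ell$ edges and $R^\ell$ labels. It preserves value 1, and turns value at most $\delta$ into value at most $(4\delta)^{\ell/4}$ [9].

The size of the instance in Lemma 3 is exponential in $k$, so we encode labels by subsets of a small ground set. The next lemma is a derandomized form of the standard random construction of list-recoverable codes.

**Lemma 4.** *Let $q,r\ge2$ be integers and $k=qr$. In time $2^{O(k)}$ one can find sets $I_1,\dots,I_{2^r}\subseteq[k]$ of size $r$ such that every $X\subseteq[k]$ with $|X|\le k/4$ contains $I_a$ for at most $q$ indices $a$.*

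**Proof.** Split $[k]$ into $r$ blocks of size $q$. A *transversal* contains one element of each block. By the inequality of arithmetic and geometric means, a uniformly random transversal lies in a given $X$ with probability at most $(|X|/k)^r$.

We choose the sets $I_a$ one at a time among the transversals. Let $m(X)$ be the number of indices $a$ chosen so far with $I_a\subseteq X$, and put

$$
\Phi=\sum_{|X|\le k/4}2^{r\,m(X)}.
$$

Initially $\Phi\le2^k$. Adding a random transversal multiplies each term by at most $1+2^r4^{-r}=1+2^{-r}$ in expectation. At each step, we enumerate the $q^r\le2^k$ transversals and take one that minimizes $\Phi$. After $2^r$ steps,

$$
\Phi\le(1+2^{-r})^{2^r}2^k<2^{k+2}\le2^{r(q+1)}.
$$

Hence $m(X)\le q$ whenever $|X|\le k/4$. □

**Lemma 5.** *Given a label cover instance and an integer $q\ge2$, put $r=\max\{2,\lceil\log R\rceil\}$. In time polynomial in $|E|2^{qr}$ one can construct a number $C>0$ and an instance of (1), satisfying the restrictions of Theorem 1, such that:*

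*(i) if the label cover value is 1, then $\mathrm{OPT}\le C$;*

*(ii) if the value is less than $1/(2q^2)$, then $\mathrm{OPT}>qC/32$.*

**Proof.** Let $k=qr$ and $g=|E|$, and take the sets $I_a$ from Lemma 4. Number the edges by $[g]$. We build a selection problem in which index $u$ stands for the left end of edge $u$, and index $w$ stands for the right end of edge $w$. Each vertex is thus represented as many times as its degree.

Let $(X,Y)\in\mathcal F_{uw}$ if, for every edge $e$ joining the two represented vertices, there is a label $a$ with $I_a\subseteq X$ and $I_{\pi_e(a)}\subseteq Y$. This family contains $([k],[k])$ and is closed under enlargement.

If a labeling satisfies all edges, give each index the set $I_a$, where $a$ is the label of its vertex. This shows that $\mathrm{SEL}\le2gr$.

Now suppose that $\mathrm{SEL}\le gk/8$, and fix an optimal selection. For each vertex $v$, let $Z_v$ be a smallest set among those chosen for its representatives. Then

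$$
\sum_{(v,v')\in E}\bigl(|Z_v|+|Z_{v'}|\bigr)\le gk/8 .
$$

At least half of the edges therefore satisfy $|Z_v|+|Z_{v'}|\le k/4$.

Label each vertex $v$ independently and uniformly from the list $\{a\in[R]:I_a\subseteq Z_v\}$. By feasibility, the lists at the two ends of any edge contain a pair of labels that satisfies it. For at least half of the edges, both lists have at most $q$ members by Lemma 4. The value is thus at least $1/(2q^2)$.

Consequently, $\mathrm{SEL}>gqr/8$ in case (ii). Lemma 3 now gives both claims with $C=4^kgr$. □

**Proof of Theorem 1.** We may assume that $\nu$ is large.

(a) Let $q=\lfloor(\log\nu)^{1/(1+\varepsilon)}\rfloor$. Apply (F2) with $\delta=q^{-\varepsilon/\gamma}$, and then (F3) with the constant $\ell=\lceil12\gamma/\varepsilon\rceil$. The resulting instance has $\log R\le\ell q^\varepsilon$ and is constructed in polynomial time. The soundness is at most $4^{\ell/4}q^{-3}<1/(2q^2)$.

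In Lemma 5 we then have $qr=O(q^{1+\varepsilon})=O(\log\nu)$. The whole reduction is polynomial, and $\log N=O(\log\nu)$. Since $1/(1+\varepsilon)>1-\varepsilon$, the gap $q/32$ exceeds $(\log N)^{1-\varepsilon}$.

(b) Let $q=\lceil\log\nu\rceil$, and apply (F1) with $\delta=1/(3q^2)$. Both $\log|E|$ and $qr$ are $O(\log\nu\log\log\nu)$. The instance of Lemma 5 is therefore constructed in time $\nu^{O(\log\log\nu)}$, and $\log N/\log\log N=O(\log\nu)=O(q)$. For a small enough constant $c$, an algorithm with ratio $c\log N/\log\log N$ distinguishes the two cases of Lemma 5. □

**Corollary 1.** *Given points and axis-parallel rectangles in the plane, consider covering all the points with as few of the rectangles as possible. Both conclusions of Theorem 1 hold for this problem, with $N$ the total number of points and rectangles.*

**Proof.** In the instance of Lemma 3, place the delivery periods in their order on one axis. Place the scenarios on the other axis in lexicographic order, with the first digit most significant. Each offer then serves exactly the grid points of a rectangle.

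Take these rectangles and the points with demand 1. All offers have the same expected cost, so the minimum number of rectangles is $2\,\mathrm{OPT}$. The total number of points and rectangles is polynomial in $g2^k$, so the same estimates apply. □

### 3.4. A fixed number of products

Finally, we show that the ratio in Theorem 3 is best possible. A *$K$-partite hypergraph* has disjoint vertex classes $V_1,\dots,V_K$ with union $V$, and a nonempty edge set $E\subseteq V_1\times\dots\times V_K$. A *vertex cover* meets every edge. We use the following facts about minimum weight vertex cover with the classes given.

- The integrality gap of its LP relaxation comes arbitrarily close to $K/2$ [1].
- For fixed $K\ge4$ and $\varepsilon>0$, it is NP-hard to approximate within $K/2-1+1/(2K)-\varepsilon$ [10].
- Under the Unique Games Conjecture, for fixed $K\ge3$ and $\varepsilon>0$, it is NP-hard to approximate within $K/2-\varepsilon$ [10].

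By the usual scaling and rounding, the vertex weights $\omega_v$ may be taken to be polynomially bounded positive integers.

**Lemma 6.** *Fix $K\ge3$ and $\varepsilon>0$. A randomized polynomial-time algorithm maps such a weighted hypergraph to an instance of (1) with $K$ products and demands in $\{0,1\}$. With probability at least $2/3$, both of the following hold.*

*(i) Every vertex cover of weight $z$ gives a solution of cost at most $z+\varepsilon$. The same holds for fractional covers and LP solutions.*

*(ii) Every solution of (1) of cost $z$ gives, in polynomial time, a vertex cover of weight at most $z+\varepsilon$.*

**Proof.** Put

$$
\eta=\varepsilon\Big/\sum_{i}|V_i|\sum_{v\in V_i}\omega_v,\qquad Q=\bigl\lceil(|E|+|V|)/\eta^2\bigr\rceil .
$$

Choose maps $\lambda_i:[Q]^2\to V_i$ with independent uniform values. Call $Z\subseteq[Q]^2$ *simple* if it is a union of at most $|E|$ Cartesian products. There are at most $4^{Q|E|}$ simple sets. By Hoeffding's inequality and a union bound,

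$$
\Bigl|\,|Z\cap\lambda_i^{-1}(v)|-\frac{|Z|}{|V_i|}\Bigr|\le\eta Q^2\qquad\text{for all }i,\ v\in V_i\text{ and simple }Z,\tag{3}
$$

except with probability at most $2|V|\,4^{Q|E|}\exp(-2\eta^2Q^2)\le1/3$. Assume that (3) holds.

Take the grid with $H=K$ and all $\rho_i=Q$, and offer every cell. The windows of each level are blocks of one calendar product. Give the cell $(i,\sigma_{\le i},\tau_{\ge i})$ the label $v=\lambda_i(\sigma_i,\tau_i)$. Price it so that its expected unit cost is $\omega_v|V_i|/Q^{K+1}$, noting that each level has $Q^{K+1}$ cells. Node $(\sigma,\tau)$ has demand 1 exactly when the labels of its $K$ cells form an edge.

For (i), buy each cell in the amount that the cover assigns to its label. We may assume that these amounts are at most 1. The result is feasible, and (3) with $Z=[Q]^2$ bounds its cost by $z+\varepsilon$.

For (ii), define sets of edges recursively. Let $F_0(\tau)=E$. Put $e=(e_1,\dots,e_K)$ in $F_i(\sigma_{\le i},\tau_{>i})$ if there is a digit $\tau_i$ such that

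- $e\in F_{i-1}(\sigma_{<i},\tau_{\ge i})$, and
- the cell $(i,\sigma_{\le i},\tau_{\ge i})$ has label $e_i$ and is not bought.

If $e\in F_K(\sigma)$, unwinding the recursion gives a node with demand 1 none of whose cells is bought. Hence $F_K(\sigma)=\emptyset$ for every $\sigma$.

For each node $(\sigma,\tau)$, define

$$
C_i(\sigma,\tau)=\bigl\{e_i:\ e\in F_{i-1}(\sigma_{<i},\tau_{\ge i})\setminus F_i(\sigma_{\le i},\tau_{>i})\bigr\}.
$$

Every edge is in $F_0$ and not in $F_K$, so $\bigcup_iC_i(\sigma,\tau)$ is a vertex cover. Moreover, if the label of the node's level $i$ cell lies in $C_i(\sigma,\tau)$, then that cell is bought, by the definition of $F_i$.

Choose $(\sigma,\tau)$ uniformly, and fix $v\in V_i$. Conditional on $\sigma_{<i}$ and $\tau_{>i}$, the pairs $(\sigma_i,\tau_i)$ with $v\in C_i$ form the simple set

$$
\bigcup_{e:\,e_i=v}\{\sigma_i:e\notin F_i(\sigma_{\le i},\tau_{>i})\}\times\{\tau_i:e\in F_{i-1}(\sigma_{<i},\tau_{\ge i})\}.
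$$

It follows from (3) that

$$
\Pr[v\in C_i]\le|V_i|\bigl(\Pr[\text{the level }i\text{ cell has label }v\text{ and is bought}]+\eta\bigr).
$$

Multiplying by $\omega_v$ and summing over all vertices shows that the expected weight of the cover is at most $z+\varepsilon$. Enumerating the $Q^{2K}$ delivery nodes finds a cover of at most this weight. □

**Theorem 5.** *Fix $K\ge3$ and $\varepsilon>0$, and consider instances of (1) with $K$ products.*

*(a) The supremum of the integrality gap is $K/2$.*

*(b) If $K\ge4$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $K/2-1+1/(2K)-\varepsilon$.*

*(c) If the Unique Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $K/2-\varepsilon$.*

**Proof.** Every fractional vertex cover has weight at least 1. The additive errors in Lemma 6 can therefore be made arbitrarily small relative to both the integer and the fractional optimum. Part (a) follows from Lemma 6, the examples of [1] and Theorem 3.

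Lemma 6 also turns an algorithm with constant ratio $\beta$ for (1) into a randomized algorithm for vertex cover with ratio arbitrarily close to $\beta$. Parts (b) and (c) follow from [10]. □

## 4. Conclusion

The exactness of the LP relaxation for permanent, spot and one-period contract capacity extends to any two calendar products. Each further product adds exactly $1/2$ to the worst-case integrality gap. Long contracts with bounded lead times lose only a constant factor, whereas unrestricted lead times make the problem nearly as hard to approximate as set cover.

A factor $\log\log N$ remains between Theorem 1(b) and Theorem 2. We have not determined whether it can be removed, either for model (1) or for covering points by rectangles.
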